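# Feasibility of Dual Methods for Discrete Multicarrier Power Minimization: A Sharp Exponent under Rayleigh Fading with Spread Path Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—For discrete sum power minimization with $K$ users, a feasible rounding of the relaxed optimum is known to lose at most $K$ times the largest subcarrier power $p_{\max}$. We determine how often a dual method can be feasible at all. The setting is integer bit loading with up to $R$ bits on each of $N\ge K$ subcarriers, exponential power requirements and positive integer rate demands. On every channel in general position, some dual method is feasible for at least a fraction $R^{-K}$ of the satisfiable demand vectors. Under independent Rayleigh fading with continuously distributed path losses and fixed $R$, this exponent is exact: the expected fraction is $R^{-K+o(K)}$, uniformly in $N$ and with the best possible tie-breaking. Among demands of at most $\rho$ bits per subcarrier, $1<\rho<R$, it is at most $\rho^{-K+o(K)}$, although the absolute duality gap tends to zero in probability as $N\to\infty$. We also allow arbitrary multipliers. On every channel in general position with bounded dynamic range, for large $R$ and $N\ge KR$, the best integrality gap they achieve has order $KRp_{\max}$ for all but an exponentially small fraction of the demands with $\rho=R-1$.**

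***Index Terms*—Resource allocation, adaptive modulation, OFDMA, duality theory, integrality gap, Rayleigh fading.**

## I. Introduction

Minimizing transmit power under individual rate demands is a basic task in multiuser multicarrier systems [1]. It is commonly approached by dual methods, which attach a multiplier to each user and then optimize every subcarrier separately [2], [3]. Their usual justification is that the duality gap vanishes as the number of subcarriers grows. Ties between users require additional care [4].

Görtzen and Schmeink [5] observed that, for discrete rates, dual methods round the solution of a linear program, so that a small duality gap is no performance guarantee. For the sum power minimization problem (SPMP) with $K$ users, they bounded the integrality gap of a feasible rounding by $Kp_{\max}$, where $p_{\max}$ is the largest power requirement on a subcarrier [5, Prop. 4]. They also gave an instance without a feasible rounding [5, Prop. 5]. That instance has two users, one subcarrier and no feasible allocation at all. It leaves room for the hope that infeasibility is exceptional and disappears with fading and many subcarriers.

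We show that the opposite holds when there are many users. With $N$ subcarriers and up to $R$ bits on each, exactly $R^K\binom NK$ positive integer demand vectors can be satisfied. Under independent Rayleigh fading with spread path losses and fixed $R$, dual methods serve only $e^{o(K)}\binom NK$ of them in expectation (Proposition 6). No channel in general position gives fewer than $\binom NK$. Up to a subexponential factor, dual methods thus serve no more demand vectors than they would without adaptive modulation. Additional subcarriers do not help, even though they drive the duality gap to zero (Proposition 7). For channels of bounded dynamic range, large $R$ and high load, we further show that giving up dual optimality to gain feasibility changes the order of the bound of [5] from $Kp_{\max}$ to $KRp_{\max}$ (Propositions 8 and 9).

It has been known since Everett [6] that multipliers may miss some constraint levels. Our results rest on counting the allocations they do reach, which are vertices of a Minkowski sum. Weibel [7] counts such vertices through partial sums by assigning an extreme corner to each normal region, and we borrow this idea. The sharp general bound of Montúfar, Ren and Zhang [8, Th. 3.6] gives $\sum_{j\le K}\binom Nj(KR)^j$ here, which exceeds the number of satisfiable demands. Small duality gaps of random integer programs were established in [9], [10] by changing variables with small nonzero reduced cost, which a dual method never does. We are not aware of earlier bounds on the fraction of demands for which dual methods are feasible.

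Section II introduces the model. Section III reduces the counting problem to systems with as many subcarriers as users. Section IV contains the results on feasibility and on the integrality gap, and Section V summarizes them.

## II. The Sum Power Minimization Problem

There are $K$ users and $N\ge K$ subcarriers with gains $g_{k,n}>0$. Let $R\ge2$. An *option* on subcarrier $n$ is either *idle*, with zero rate and power, or a pair $(k,m)$ with $1\le m\le R$. The pair has rate vector $m\boldsymbol e_k$ and power

$$p_{k,m,n}=\frac{2^m-1}{g_{k,n}}. \tag{1}$$

We write $p_{\max}=\max_{k,m,n}p_{k,m,n}$. An *allocation* $\boldsymbol x$ selects one option $x_n$ on every subcarrier. A *relaxed* allocation selects a probability distribution over the options instead. Total rates and power are denoted by $\boldsymbol r(\boldsymbol x)$ and $p(\boldsymbol x)$.

A *demand* is a vector $\boldsymbol d$ of $K$ positive integers. The SPMP is to minimize $p(\boldsymbol x)$ over the *feasible* allocations, those with $\boldsymbol r(\boldsymbol x)\ge\boldsymbol d$. One exists if and only if $\sum_k\lceil d_k/R\rceil\le N$. Hence the set $\mathcal D$ of satisfiable demands has size

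$$|\mathcal D|=R^K\binom NK. \tag{2}$$

To study lower loads, let $\mathcal D_\rho$ consist of the demands with $\sum_kd_k\le\rho N$. Throughout, $1<\rho<R$ and $\rho N$ is an integer. Then

$$|\mathcal D_\rho|=\binom{\rho N}{K}\ge\rho^K\binom NK, \tag{3}$$

and $\mathcal D_\rho\subseteq\mathcal D$ as soon as $(R-\rho)N\ge KR$.

For multipliers $\boldsymbol\lambda\ge\boldsymbol0$, the *score* of $(k,m)$ on subcarrier $n$ is $\lambda_km-p_{k,m,n}$, and the idle option has score zero. Let $\mu_n$ be the largest score on $n$. Options that attain it are called *optimal*. The dual function is $q(\boldsymbol\lambda)=\boldsymbol\lambda^T\boldsymbol d-\sum_n\mu_n$, and its maximum equals the optimal value $p^*(\boldsymbol d)$ of the relaxed problem. If $v_n$ is the mean score of a relaxed allocation $\boldsymbol x$ on $n$, then

$$p(\boldsymbol x)=q(\boldsymbol\lambda)+\boldsymbol\lambda^T(\boldsymbol r(\boldsymbol x)-\boldsymbol d)+\sum_{n=1}^N(\mu_n-v_n). \tag{4}$$

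Let $\boldsymbol x^*$ be an optimal relaxed allocation and $\boldsymbol\lambda^*$ any dual optimum. By (4), $\boldsymbol x^*$ uses only optimal options. Every user has such an option because $d_k\ge1$, so $\lambda_k^*>0$ for all $k$. It follows that $\boldsymbol r(\boldsymbol x^*)=\boldsymbol d$.

The *integrality gap* of a feasible allocation $\boldsymbol x$ is $p(\boldsymbol x)-p^*(\boldsymbol d)$. Its minimum over all feasible allocations is the *duality gap*.

**Definition 1** (Supported Allocation, Attainable Demand)**.** *An allocation is supported by $\boldsymbol\lambda$ if it selects an optimal option on every subcarrier. It is supported if this holds for some $\boldsymbol\lambda\ge\boldsymbol0$, and complete if every user receives a subcarrier. A demand is attainable if some dual optimum supports a feasible allocation. We denote the number of complete supported allocations by $V$ and the number of attainable demands by $W$.*

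A demand is attainable exactly when some dual method in the sense of [5, Def. 1] is feasible. Any dual optimum and any resolution of ties may be used. In particular, a feasible rounding of $\boldsymbol x^*$ can exist only for attainable demands.

**Definition 2** (General Position)**.** *Let $\boldsymbol x$ be supported by $\boldsymbol\lambda$. A tie is a pair $(n,o)$ in which $o\ne x_n$ is an optimal option on $n$. Its vector is $\boldsymbol r(x_n)-\boldsymbol r(o)$. The channel is in general position if, for all such $\boldsymbol x$ and $\boldsymbol\lambda$, the vectors of the ties form a linearly independent family.*

General position is inherited by subsets of the subcarriers. It allows at most $K$ ties, so an allocation supported by $\boldsymbol\lambda^*$ differs from $\boldsymbol x^*$ on at most $K$ subcarriers.

**Proposition 1.** *A channel is in general position if the numbers $1/g_{k,n}$ are linearly independent over $\mathbb Q$. This holds almost surely whenever the gains have a joint density.*

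*Proof:* A dependence among tie vectors yields rational coefficients $c_{n,o}$ on the optimal options, not all zero, with $\sum_oc_{n,o}=0$ for each $n$ and $\sum_{n,o}c_{n,o}\boldsymbol r(o)=\boldsymbol0$. Optimal options on a subcarrier have equal scores, so the same combination of powers vanishes. Rational independence gives

$$\sum_mc_{n,(k,m)}(2^m-1)=0\quad\text{for all }k,n.$$

The coefficients of user $k$ on $n$ therefore vanish unless $k$ has two optimal options there. These must be $(k,m)$ and $(k,m+1)$ with $\lambda_kg_{k,n}=2^m$. By rational independence, this happens for at most one $n$ per user. The two remaining coefficients of user $k$ satisfy a homogeneous rate equation and a homogeneous power equation, with determinant $(m-1)2^m+1\ne0$. They vanish as well, and then so do the idle coefficients. This is a contradiction. ■

All channels below are assumed to be in general position.

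## III. Dual Methods and Square Subsystems

For a set $S$ of $K$ subcarriers, let $\mathcal X(S)$ be the set of complete supported allocations of the system restricted to $S$. Each of them gives every user exactly one subcarrier. The next result combines the corner argument of [7] with the least-element property of Cottle and Veinott [11].

**Proposition 2.** *Let $\boldsymbol x$ be complete and supported.*

1) *No other supported allocation has the same rate vector.*
2) *There is a componentwise least multiplier $\boldsymbol\lambda^\circ$ supporting $\boldsymbol x$. It has exactly $K$ ties. They lie on subcarriers $n_1,\dots,n_K$, where $n_k$ is assigned to user $k$, and the vector of the tie on $n_k$ has a positive $k$th entry.*
3) *Restricting $\boldsymbol x$ to $S=\{n_1,\dots,n_K\}$ defines a bijection from the complete supported allocations to the disjoint union of the sets $\mathcal X(S)$. Moreover,*

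$$V=\sum_{|S|=K}|\mathcal X(S)|,\qquad 1\le|\mathcal X(S)|\le R^K. \tag{5}$$

*Proof:* The multipliers supporting $\boldsymbol x$ form a polyhedron $\Lambda(\boldsymbol x)$, given by $\boldsymbol\lambda\ge\boldsymbol0$ and

$$\boldsymbol\lambda^T(\boldsymbol r(x_n)-\boldsymbol r(o))\ge p(x_n)-p(o) \tag{6}$$

for all $n$ and all options $o$ on $n$. Completeness implies that its points are strictly positive. The tight inequalities at any point are linearly independent, so a small perturbation gives a multiplier that supports only $\boldsymbol x$. A supported allocation minimizes power among all allocations with its rate vector. If it has the same rates as $\boldsymbol x$, it is thus also supported by the perturbed multiplier. This proves 1).

Each inequality (6) has at most one positive coefficient. Hence $\Lambda(\boldsymbol x)$ is closed under componentwise minima, and a minimizer $\boldsymbol\lambda^\circ$ of $\sum_k\lambda_k$ is its least element. Since $\lambda_k^\circ$ cannot be decreased, some inequality with a positive $k$th coefficient is tight. It belongs to a subcarrier $n_k$ of user $k$. General position excludes further ties, which proves 2).

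All inequalities outside $S$ are strict at $\boldsymbol\lambda^\circ$. Thus $\boldsymbol\lambda^\circ$ minimizes $\sum_k\lambda_k$ on $\Lambda(\boldsymbol x|_S)$ locally, and hence globally. The restriction $\boldsymbol x|_S$ therefore determines $\boldsymbol\lambda^\circ$, which in turn determines $\boldsymbol x$ outside $S$. Conversely, take a member of $\mathcal X(S)$ and its least multiplier. By 2), there is a tie on every subcarrier of $S$. Extending by optimal options gives a complete supported allocation with the same least multiplier and the same ties. This establishes the bijection.

The upper bound in (5) follows from 1). For the lower bound, take a minimum-power assignment of the users to $S$ with $R$ bits everywhere. Duality for the assignment problem gives numbers $\alpha_k,\gamma_n$ with $\alpha_k-p_{k,R,n}\le\gamma_n$, with equality on the assignment. For large $c$, the multipliers $\lambda_k=(\alpha_k+c)/R$ support it. ■

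A dual method may exceed the demands, so one allocation can serve several of them. To account for this, let $a_k$ be the rate of user $k$ on $n_k$. The competing option on $n_k$ is either idle or a pair $(\pi(k),b_k)$, where $\pi(k)=k$ is allowed. In the idle case, $\pi(k)$ is undefined. Let $\Gamma(\boldsymbol x)$ be the set of integer vectors $\boldsymbol\sigma$ for which some $\boldsymbol u\in[0,1]^K$ satisfies

$$\sigma_l=a_lu_l-\sum_{k:\,\pi(k)=l}b_ku_k,\qquad 0\le\sigma_l\le a_l-1,\qquad l=1,\dots,K. \tag{7}$$

This set depends only on $\boldsymbol x|_S$ and has at most $R^K$ elements.

**Proposition 3.** *The number of attainable demands satisfies*

$$\binom NK\le V\le W\le\sum_{|S|=K}\ \sum_{\boldsymbol x\in\mathcal X(S)}|\Gamma(\boldsymbol x)|. \tag{8}$$

*Proof:* Let $\boldsymbol x$ be complete and supported by $\boldsymbol\lambda$. For the demand $\boldsymbol r(\boldsymbol x)$, equation (4) gives $p(\boldsymbol x)=q(\boldsymbol\lambda)$, so this demand is attainable. Proposition 2 now yields the first two inequalities.

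Let $\boldsymbol d$ be attainable and fix an optimal relaxed allocation $\boldsymbol x^*$. Among the feasible allocations supported by some dual optimum, choose $\boldsymbol x$ to differ from $\boldsymbol x^*$ on the fewest subcarriers. Let $\boldsymbol\lambda^*$ be a dual optimum supporting it, and put $\boldsymbol\sigma=\boldsymbol r(\boldsymbol x)-\boldsymbol d\ge\boldsymbol0$. As $\boldsymbol\lambda^\circ\le\boldsymbol\lambda^*$,

$$q(\boldsymbol\lambda^\circ)=p(\boldsymbol x)-\boldsymbol\sigma^T\boldsymbol\lambda^\circ\ge p(\boldsymbol x)-\boldsymbol\sigma^T\boldsymbol\lambda^*=q(\boldsymbol\lambda^*).$$

Hence $\boldsymbol\lambda^\circ$ is dual optimal too. It follows that $\boldsymbol x^*$ agrees with $\boldsymbol x$ outside $S$ and moves some weight $u_k$ to the competing option on $n_k$. This gives the equations in (7).

If $\sigma_k\ge a_k$, these equations force $u_k=1$. Switching $n_k$ to its competing option then preserves feasibility and support, and removes one difference from $\boldsymbol x^*$. This contradicts the choice of $\boldsymbol x$. Thus $\boldsymbol d\in\boldsymbol r(\boldsymbol x)-\Gamma(\boldsymbol x)$, and Proposition 2 gives the last inequality. ■

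A bound on $V$ also limits methods that use arbitrary multipliers. Call $\sum_k(r_k(\boldsymbol x)-d_k)$ the *surplus* of a feasible allocation. For $t>0$, let

$$\varphi(t)=\frac{(1+t)^{1+t}}{t^t}\le e(1+t).$$

This function is increasing and tends to $1$ as $t\to0$.

**Proposition 4.** *The fraction of demands in $\mathcal D_\rho$ that have a feasible supported allocation with surplus at most $tK$ is at most*

$$V\binom NK^{-1}\left(\frac{\varphi(t)}{\rho}\right)^K. \tag{9}$$

*Proof:* There are $\binom{K+\lfloor tK\rfloor}{K}\le\varphi(t)^K$ nonnegative integer vectors with sum at most $tK$. Each complete allocation serves at most this many demands with the stated surplus. Now apply (3). ■

## IV. Feasibility and Integrality Gap Bounds

It remains to bound the contribution of one square subsystem. A user's multiplier must be large enough to win one subcarrier and small enough to lose the others. We show that this nearly determines the user's rate from a single number common to all users.

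Define

$$\psi(z)=\max_{0\le m\le R}\{mz-2^m+1\},\qquad U(\lambda,g)=\frac{\psi(\lambda g)}{g}.$$

The function $\psi$ vanishes on $[0,1]$ and maps $[1,\infty)$ increasingly onto $[0,\infty)$. We write $\psi^{-1}$ for the inverse of this restriction. The value $U(\lambda_k,g_{k,n})$ is the best score of user $k$ on $n$, counting the idle option. It is nondecreasing in the gain, and strictly increasing where it is positive.

If $(k,m)$ is optimal on $n$, comparison with the neighboring rates gives

$$\lambda_kg_{k,n}\ge2^{m-1},\qquad\text{and}\qquad\lambda_kg_{k,n}\le2^m\ \text{ if }m<R. \tag{10}$$

Let $\ell(z)=\min\{R,1+\lfloor\log_2z\rfloor\}$ for $z\ge1$. By Proposition 2, the option $(k,a_k+1)$ is not optimal on $n_k$ at $\boldsymbol\lambda^\circ$. Therefore

$$a_k=\ell(\lambda_k^\circ g_{k,n_k}). \tag{11}$$

**Proposition 5.** *Fix $\boldsymbol\lambda$, a user $k$ and numbers $y\ge0$, $h>0$, $\beta\ge1$. Suppose that $g_{k,n'}\ge h$ on some subcarrier with $\mu_{n'}\le y$. If user $k$ has an optimal option on a subcarrier $n$ with $\mu_n\ge y$ and $g_{k,n}\le\beta h$, then*

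$$\psi^{-1}(yh)\le\lambda_kg_{k,n}\le\beta\,\psi^{-1}(yh). \tag{12}$$

*Proof:* We have $U(\lambda_k,h)\le U(\lambda_k,g_{k,n'})\le y$. Hence $\lambda_kh\le\psi^{-1}(yh)$, which gives the upper bound. For $y=0$, the lower bound follows from (10). For $y>0$, the inequalities $U(\lambda_k,g_{k,n})=\mu_n\ge y\ge U(\lambda_k,h)$ force $g_{k,n}\ge h$. Consequently, $\psi(\lambda_kg_{k,n})=\mu_ng_{k,n}\ge yh$. ■

Given $h_1,\dots,h_K>0$, we write

$$\tau_k(y)=\psi^{-1}(yh_k),\qquad A_k(y)=\ell(\tau_k(y)). \tag{13}$$

Every $A_k$ is nondecreasing with values in $\{1,\dots,R\}$. The vector $\boldsymbol A(y)$ therefore takes at most $KR$ values as $y$ varies.

### A. Rayleigh Fading

Let $g_{k,n}=\bar g_k\xi_{k,n}$, where the $\xi_{k,n}$ are independent exponential variables of mean one. The mean gains $\bar g_k>0$ describe the path losses.

**Definition 3** (Spread Path Losses)**.** *The sequence $\bar g_1,\bar g_2,\dots$ is spread if*

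$$\lim_{\eta\downarrow0}\ \limsup_{K\to\infty}\ \sup_{c>0}\ \frac1K\,\#\{k\le K: c\le\bar g_k\le(1+\eta)c\}=0.$$

By the Glivenko–Cantelli theorem, independent samples from any continuous distribution are spread almost surely. This covers uniformly placed users as well as log-normal shadowing. The following is our main result.

**Proposition 6.** *Fix $R$ and a spread sequence of mean gains. Under independent Rayleigh fading, there are numbers $\varepsilon_K\to0$ such that, for every $N\ge K$,*

$$\binom NK\le\mathbb E\,V\le\mathbb E\,W\le e^{\varepsilon_KK}\binom NK. \tag{14}$$

*Thus, uniformly in $N$, the expected fraction of attainable demands is $R^{-K+o(K)}$ in $\mathcal D$ and at most $e^{\varepsilon_KK}\rho^{-K}$ in $\mathcal D_\rho$. For arbitrary mean gains, the weaker bound $\mathbb E\,V\le2^{K+o(K)}\binom NK$ holds.*

*Proof:* Fix a set $S$ of $K$ subcarriers and put $w=\sum_{\boldsymbol x\in\mathcal X(S)}|\Gamma(\boldsymbol x)|$. The distribution of $w$ depends neither on $S$ nor on $N$. By (2), (3) and (8), the claims for spread gains follow from $\mathbb E\,w\le e^{o(K)}$. From now on, we consider only subcarriers in $S$.

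*Step 1: Regular channels.* Fix $0<\varepsilon<1/8$ and let $j=\lceil\varepsilon K\rceil$. Choose $\eta>0$ such that, for large $K$, every interval $[c,(1+\eta)c]$ contains the mean gains of at most $\varepsilon K/R$ users. Then choose $0<\delta<1/3$ so small that $\beta=(1+\delta)/(1-\delta)<2$ satisfies

$$\psi(2^m)\le(1+\eta)\,\psi(2^m/\beta),\qquad m=1,\dots,R-1. \tag{15}$$

Set $h_k=(1-\delta)\bar g_k\ln K$. Call the channel *regular* if

- (i) fewer than $j$ users $k$ have some gain above $\beta h_k$, and
- (ii) for every set $T$ of $j$ subcarriers, fewer than $j$ users $k$ have $g_{k,n}<h_k$ for all $n\in T$.

A single gain exceeds $\beta h_k$ with probability $K^{-1-\delta}$ and exceeds $h_k$ with probability $K^{\delta-1}$. By a union bound over sets of users and subcarriers, the channel is irregular with probability at most

$$2^KK^{-\delta j}+4^K\exp(-j^2K^{\delta-1}). \tag{16}$$

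This decays faster than any exponential in $K$. Since $w\le R^{2K}$, irregular channels contribute $o(1)$ to $\mathbb E\,w$.

*Step 2: The number of allocations.* Let the channel be regular, let $\boldsymbol x\in\mathcal X(S)$, and evaluate all scores at its least multiplier. Let $T$ consist of $j$ subcarriers with the smallest values $\mu_n$, and let $y=\max_{n\in T}\mu_n$. Call user $k$ *exceptional* if at least one of the following holds:

- $n_k\in T$;
- some gain of $k$ exceeds $\beta h_k$;
- all gains of $k$ on $T$ are below $h_k$;
- the interval $[\tau_k(y),\beta\tau_k(y)]$ contains $2^m$ for some $1\le m\le R-1$.

Each of the first three conditions applies to at most $j$ users. The fourth implies

$$0<\psi(2^m/\beta)\le yh_k\le\psi(2^m).$$

For each $m$, this confines $\bar g_k$ to one interval of the form $[c,(1+\eta)c]$, by (15). The fourth condition therefore applies to at most $\varepsilon K$ users. The set $X$ of exceptional users has size at most $4j$.

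For $k\notin X$, Proposition 5 and (10) show that *every optimal option of user $k$ outside $T$ has rate exactly $A_k(y)$*. In particular, $a_k=A_k(y)$. The rate vector of $\boldsymbol x$ thus differs from $\boldsymbol A(y)$ in at most $4j$ positions. It determines $\boldsymbol x$ by Proposition 2, so

$$|\mathcal X(S)|\le KR\binom K{4j}R^{4j}. \tag{17}$$

*Step 3: The surplus.* Let $\boldsymbol\sigma\in\Gamma(\boldsymbol x)$, with $\boldsymbol u$ as in (7). If $y=0$, then $a_l=1$ and hence $\sigma_l=0$ for all $l\notin X$.

Suppose that $y>0$. For $k\notin X$, we have $\mu_{n_k}>0$, so the competing option on $n_k$ is not idle. If also $\pi(k)\notin X$, Step 2 gives $b_k=a_{\pi(k)}$. Divide the $l$th equation of (7) by $a_l$, sum over $l\notin X$, and discard the nonpositive terms with $k\in X$. This gives

$$\sum_{l\notin X}\frac{\sigma_l}{a_l}\le\sum_{k\notin X}u_k-\sum_{k\notin X,\ \pi(k)\notin X}u_k=\sum_{k\notin X,\ \pi(k)\in X}u_k. \tag{18}$$

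For every $l$, the condition $\sigma_l\ge0$ implies $\sum_{k:\pi(k)=l}u_k\le a_l\le R$. The right side of (18) is therefore at most $R|X|$.

In both cases, $\sum_l\sigma_l\le R^2|X|+R|X|\le8R^2j$. Together with (17), this shows that on regular channels

$$w\le KR\binom K{4j}R^{4j}\binom{K+8R^2j}{K}.$$

Hence $\limsup_KK^{-1}\ln\mathbb E\,w\le C_R\,\varepsilon\ln(1/\varepsilon)$ for a constant $C_R$ depending only on $R$. Letting $\varepsilon\to0$ proves (14).

For arbitrary mean gains, take $\delta=1/4$ and omit the fourth condition in Step 2. Since $\beta<2$, equations (11) and (12) give $a_k\in\{A_k(y),A_k(y)+1\}$ for $k\notin X$. This multiplies (17) by $2^K$ and proves the last claim. ■

For fixed $\rho>1$ and spread path losses, Propositions 4 and 6 also restrict arbitrary multipliers. If $\varphi(t)<\rho$, then every feasible supported allocation wastes more than $tK$ bits, except for an exponentially small expected fraction of $\mathcal D_\rho$.

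The duality gap gives no indication of this failure. We verify this with the slack repair argument of [9], [10].

**Proposition 7.** *Fix $K$, $R$, $\rho$ and the mean gains, and assume independent Rayleigh fading. Let $\boldsymbol d$ be uniform on $\mathcal D_\rho$ and independent of the channel. Then the duality gap tends to zero in probability as $N\to\infty$.*

*Proof:* Each value of $d_k$ has probability at most $K/(\rho N)$, so $\Pr(\min_kd_k<cN)\le cK^2$. It suffices to fix $c>0$ and treat demands with $\min_kd_k\ge cN$. All statements below about numbers of subcarriers hold with probability tending to one, by the law of large numbers.

We first bound the multipliers. User $k$ has an optimal option on at least $cN/R$ subcarriers, and $\lambda_k^*g_{k,n}\ge1$ on each of them. Choosing $\alpha>0$ with $\Pr(g_{k,n}>1/\alpha)<c/(2R)$ for all $k$, we obtain $\lambda_k^*\ge\alpha$.

Next, let $\kappa=(R-\rho)/(2K)$. Choose $g_0>0$ such that every user has at most $\kappa N/(2R)$ gains below $g_0$. Give the users disjoint blocks of $\lfloor(d_k+2\kappa N)/R\rfloor$ subcarriers, and load $R$ bits wherever the gain is at least $g_0$. For large $N$, every demand is exceeded by at least $\kappa N$, with total power at most $2^RN/g_0$. By (4),

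$$\lambda_k^*\le\alpha':=\max\{\alpha,\,2^R/(\kappa g_0)\}.$$

Fix $0<\eta<\alpha/2$. Consider the finitely many intervals $I=(i\eta/2,(i+1)\eta/2)$, $i\in\mathbb Z$, contained in $(0,2\alpha')$. For every $k$ and $I$, at least $KR$ subcarriers have $1/g_{k,n}\in I$ and $1/g_{l,n}>2\alpha'$ for all $l\ne k$. These sets are disjoint. One of the intervals lies in $(\lambda_k^*-\eta,\lambda_k^*)$, and on its subcarriers the only optimal option is $(k,1)$. Another lies in $(\lambda_k^*,\lambda_k^*+\eta)$, and on its subcarriers the only optimal option is idle. On either kind, switching between idle and $(k,1)$ lowers the score by less than $\eta$.

An allocation supported by $\boldsymbol\lambda^*$ misses each demand by an integer of absolute value at most $KR$. At most $K^2R$ such switches therefore meet all demands exactly. By (4), the result has integrality gap at most $K^2R\eta$. As $\eta$ can be arbitrarily small, the claim follows. ■

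### B. Channels of Bounded Dynamic Range

The next bounds hold for individual channels and need no statistical assumption.

**Proposition 8.** *Let the channel be in general position, and let $s\ge1$ be an integer.*

1) *If the gains of each single user differ by a factor of at most $2^s$, then $V\le KR(s+1)^K\binom NK$.*

*Suppose further that all gains lie in one interval $[g,2^sg]$.*

2) *The fraction of attainable demands in $\mathcal D_\rho$ is at most $KR\big((s+1)\varphi(s)/\rho\big)^K$.*
3) *Let $R-1\ge4e(s+1)$ and $N\ge KR$. For all but a fraction $KR\,2^{-K}+e^{-K/R}$ of the demands in $\mathcal D_{R-1}$, every feasible supported allocation $\boldsymbol x$ satisfies*

$$p(\boldsymbol x)-p^*(\boldsymbol d)\ge\frac{(R-1)\,K\,p_{\max}}{e(s+1)\,4^{s+2}}. \tag{19}$$

*Proof:* For 1), take $\boldsymbol x\in\mathcal X(S)$ with its least multiplier. Apply Proposition 5 with $h_k=\min_ng_{k,n}$, $\beta=2^s$ and $y=\min_{n\in S}\mu_n$. By (11), $A_k(y)\le a_k\le A_k(y)+s$. There are at most $KR(s+1)^K$ such rate vectors, and Proposition 2 gives the claim.

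For 2), we show that the rates $a>b$ of two optimal options on one subcarrier differ by at most $s$. If $b=0$, then $\mu_n=0$ and $a=1$. Otherwise, let the options be $(k,a)$ and $(l,b)$. Their scores are equal, so (10) gives

$$\psi(2^{a-1})\le\psi(\lambda_kg_{k,n})\le2^s\psi(\lambda_lg_{l,n})\le2^s\psi(2^b)<\psi(2^{b+s}).$$

The last step uses $\psi(2^b)=b2^b-(2^b-1)$ and $\psi(2^{b+s})\ge b2^{b+s}-(2^b-1)$. Thus $a\le b+s$. An allocation supported by $\boldsymbol\lambda^*$ differs from $\boldsymbol x^*$ on at most $K$ subcarriers, so its surplus is at most $sK$. Now apply 1) and Proposition 4.

For 3), put

$$t=\frac{R-1}{2e(s+1)}-1\ge\frac{R-1}{4e(s+1)}.$$

By 1) and Proposition 4, at most a fraction $KR\,2^{-K}$ of $\mathcal D_{R-1}$ has a feasible supported allocation with surplus at most $tK$. The fraction with $\sum_kd_k\le(R-2)N$ is at most $\big(\frac{R-2}{R-1}\big)^K\le e^{-K/R}$. Let $\boldsymbol d$ belong to neither set.

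Then $\boldsymbol x^*$ uses an option of some user $l$ with rate at least $R-1$. By (10), $\lambda_l^*\ge2^{R-2-s}/g$. Every user $k$ has an optimal option $(k,m)$ on some subcarrier $n$, with nonnegative score. If $\lambda_l^*>2^s\lambda_k^*$, then

$$\lambda_l^*m-p_{l,m,n}>2^s(\lambda_k^*m-p_{k,m,n})\ge\mu_n,$$

which is impossible. Since $p_{\max}\le2^R/g$, we obtain

$$\lambda_k^*\ge2^{R-2-2s}/g\ge4^{-s-1}p_{\max}\quad\text{for all }k.$$

By (4), a surplus above $tK$ causes an integrality gap of at least $4^{-s-1}tKp_{\max}$. This implies (19). ■

For fixed $s$, the order of (19) is optimal. The matching construction raises the demands before solving the relaxation, as in [12], and then applies the standard rounding of [13], [14].

**Proposition 9.** *On every channel in general position, each demand with $\sum_kd_k\le R(N-K)$ has a feasible supported allocation with integrality gap at most $(R+1)Kp_{\max}$. This includes all of $\mathcal D_{R-1}$ if $N\ge KR$.*

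*Proof:* Let $\boldsymbol d'=\boldsymbol d+R\boldsymbol1$, and let $\boldsymbol x^*$ be optimal for $\boldsymbol d$. Summing weight times $R-m$ over all options of $\boldsymbol x^*$, with $m=0$ for idle, gives $RN-\sum_kd_k\ge KR$. Select portions of the options with $m<R$ for which this sum equals $KR$. Their total weight is at most $KR$.

Replace each selected portion of weight $\omega$ and rate $m$ by weight $\omega m/R$ at rate $R$ for the same user. Rates are preserved and a total weight of $K$ is freed. Give each user weight one of it at rate $R$. This shows that

$$p^*(\boldsymbol d')\le p^*(\boldsymbol d)+KRp_{\max}. \tag{20}$$

Let $\boldsymbol x'$ and $\boldsymbol\lambda'$ be optimal for $\boldsymbol d'$. Join user $k$ to subcarrier $n$ if $\boldsymbol x'$ uses an option of $k$ there. In a component with $J\ge1$ users, general position gives $\sum_n(\deg n-1)\le J$, because the corresponding tie vectors are supported on these users. No component has more edges than vertices, so the graph can be oriented with all out-degrees at most one.

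Assign each subcarrier to the head of its outgoing edge, or to any neighbor if it has no such edge. Use the highest rate that $\boldsymbol x'$ uses for this user there. Isolated subcarriers stay idle. The resulting allocation is supported by $\boldsymbol\lambda'$. A user can lose rate only along that user's own outgoing edge, and so loses at most $R$ bits. The allocation is therefore feasible for $\boldsymbol d$. It differs from $\boldsymbol x'$ on at most $K$ subcarriers, which adds at most $Kp_{\max}$ to (20). ■

### Practical Comments

The lower bounds concern allocations that maximize the score on every subcarrier. They do not apply after further processing, and they show where such processing is needed.

1) Higher numerical accuracy or better tie-breaking cannot avoid Proposition 6, since Definition 1 already grants both.
2) The subsequent bit loading suggested in [5] serves a second purpose besides saving iterations. In the setting of Proposition 6, almost every demand requires some option that is not optimal for the dual solution.
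3) The results are asymptotic in $K$. We give no rate for $\varepsilon_K$, and the constants in Proposition 8 are not optimized. We have not determined the exact exponent for users with equal path losses.

## V. Conclusions

We counted the rate demands that dual methods can serve in discrete sum power minimization. A bijection with square subsystems removed the number of subcarriers from the problem. For fixed $R$ and independent Rayleigh fading with spread path losses, the expected attainable fraction is $R^{-K+o(K)}$, which matches a lower bound valid for every channel in general position. The feasibility hypothesis of the bound $Kp_{\max}$ therefore fails for almost all demands, even at loads where the duality gap vanishes. For bounded dynamic range, large $R$ and high load, freely chosen multipliers restore feasibility at a typical cost of order $KRp_{\max}$, and no choice of multipliers improves this order.

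## References

[1] C. Y. Wong, R. S. Cheng, K. B. Letaief, and R. D. Murch, "Multiuser OFDM with adaptive subcarrier, bit, and power allocation," *IEEE J. Sel. Areas Commun.*, vol. 17, no. 10, pp. 1747–1758, 1999.

[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

[3] K. Seong, M. Mohseni, and J. Cioffi, "Optimal resource allocation for OFDMA downlink systems," in *Proc. IEEE ISIT*, 2006, pp. 1394–1398.

[4] J. Huang, V. Subramanian, R. Agrawal, and R. Berry, "Downlink scheduling and resource allocation for OFDM systems," *IEEE Trans. Wireless Commun.*, vol. 8, no. 1, pp. 288–296, 2009.

[5] S. Görtzen and A. Schmeink, "Optimality of dual methods for discrete multiuser multicarrier resource allocation problems," *IEEE Trans. Wireless Commun.*, 2012, doi:10.1109/TWC.2012.091812.120513.

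[6] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.

[7] C. Weibel, "Maximal f-vectors of Minkowski sums of large numbers of polytopes," *Discrete Comput. Geom.*, vol. 47, 2012, arXiv:1002.0155.

[8] G. Montúfar, Y. Ren, and L. Zhang, "Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums," *SIAM J. Appl. Algebra Geom.*, vol. 6, 2022, arXiv:2104.08135.

[9] M. Dyer and A. Frieze, "Probabilistic analysis of the generalised assignment problem," *Math. Program.*, vol. 55, pp. 169–181, 1992.

[10] S. Borst, D. Dadush, and D. Mikulincer, "Integrality gaps for random integer programs via discrepancy," in *Proc. ACM-SIAM SODA*, 2023, arXiv:2203.11863.

[11] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral sets having a least element," *Math. Program.*, vol. 3, pp. 238–249, 1972.

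[12] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, pp. 144–156, 2016.

[13] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, pp. 259–271, 1990.

[14] I. Bezáková and V. Dani, "Allocating indivisible goods," *ACM SIGecom Exchanges*, vol. 5, no. 3, pp. 11–18, 2005.
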